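\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\diag}{\operatorname{diag}}

\title{Counting Slater Determinants via Equivariant Bases:\\
Square-Root Bounds for Universal Fermionic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks for $N$ fermions output a sum of determinants of continuous
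permutation-equivariant matrices. We study how many determinants are needed for
universality. Our main result is that in three dimensions this number grows
polynomially: it is at least $(1-o(1))\sqrt{N/2}$, whatever the width and depth of
the network. With fewer determinants, some continuous antisymmetric function is
approximated no better in the uniform norm than by zero. In every dimension
$d\ge3$ the bound is of order $\sqrt{dN}$. The same number of determinants is
needed to approximate uniformly a single Pfaffian, a single pairing determinant,
or the ground state of a trapped Fermi gas with an attractive Gaussian interaction.
The proof uses Chern classes modulo a prime that grows with $N$. Finally, in two
dimensions we show that $\lceil2\sqrt N\rceil$ real determinants represent every
real continuous antisymmetric function exactly, improving the published bound
$2N+1$.
\end{abstract}

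\section{Introduction}

The wavefunction of identical fermions changes sign when two particles are
exchanged. Neural networks with this symmetry built in, such as FermiNet
\citep{pfau}, PauliNet \citep{hermann} and Psiformer \citep{vonglehn}, are among the
most accurate solvers of the many-electron Schr\"odinger equation. They share one
design. An equivariant network maps the positions of $N$ particles in $\RR^d$ to $K$
square matrices, and the output is the sum of the $K$ determinants.

Equivariant networks can approximate any continuous equivariant map on a compact
set. The expressive power of this design is therefore decided by the number $K$. One
determinant is enough if the matrix entries may be discontinuous \citep{pfau,hutter},
but the entries produced by a network are continuous. \citet{hutter} proved that one
continuous determinant is enough for $d=1$, and left higher dimensions open.
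\citet{ye} proved that $dN+1$ are always enough, and asked how many are necessary.
Implementations use a small number, such as $K=16$, so it matters whether a constant
or polylogarithmic $K$ can be universal.

We show that it cannot. By Theorem~\ref{thm:lower}, universality in three
dimensions requires $(1-o(1))\sqrt{N/2}$ determinants. The obstruction already occurs
for standard paired states and, by Theorem~\ref{thm:ground}, for the ground state of
a Schr\"odinger operator with a smooth two-body potential.

The proof runs as follows. Where its determinant is nonzero, an equivariant matrix
is a basis of a certain vector bundle. If $K$ determinants have no common zero, the
$K$-th power of each characteristic class of that bundle must vanish. We place the
particles in $k$ separated clusters of prime size $p$. In $\RR^3$ each cluster
contributes a nonzero class $y_i$ modulo $p$, and
\[
 (y_1+\dots+y_k)^k=k!\,y_1\cdots y_k .
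\]
This is nonzero as long as $k<p$. Since the clusters use of order $kp$ particles,
the best choice is $k\approx p\approx\sqrt N$, up to constants. Giving each particle
a partner ensures that an antisymmetric target can be nonzero on all these
configurations.

In the plane we improve the upper bound instead. Theorem~\ref{thm:plane} converts one
complex basis into $O(\sqrt N)$ real ones by a spectral construction.

\subsection{Contributions}

\begin{itemize}
\item We express the number of determinants needed for a given function as a covering
number of the set where the function is nonzero (Theorem~\ref{thm:cover}).
\item We prove that $\Omega(\sqrt{dN})$ determinants are necessary for uniform
approximation when $d\ge3$, with real or complex entries
(Theorems~\ref{thm:zero} and~\ref{thm:lower}). The bound also holds in the presence of
spin, Jastrow factors and hidden fermions, and for explicit physical targets
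(Section~\ref{sec:cases}).
\item We prove that $\lceil2\sqrt N\rceil$ real determinants are sufficient for exact
representation when $d=2$ (Theorem~\ref{thm:plane}).
\end{itemize}

\subsection{Related work}

\paragraph{Universality of fermionic networks}
The closest works are those of \citet{hutter} and \citet{ye} described above.
\citet{fu} studies sums of Slater determinants with symmetric coefficients, which are
a special case of our model. He obtains universality with two complex determinants
for $d=2$ and with linearly many for $d\ge3$. \citet{chenlu} apply an odd function to
polynomially many fixed antisymmetric functions. The answer depends on the norm:
\citet{carleo} show that one fixed complex determinant, multiplied by symmetric
functions, is dense in $H^1$ for $d\le3$. Our results concern exact representation and
the uniform norm.

\paragraph{Lower bounds and paired states}
Strong lower bounds are known when the entries are restricted, either to
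single-particle functions \citep{zweig} or to polynomials \citep{huang}. We know of no
published polynomial lower bound for arbitrary continuous entries. Networks based on
pairing determinants and Pfaffians have been proposed as alternatives to the
determinant design \citep{lou,gao}. Section~\ref{sec:cases} separates them from sums of
few determinants.

\paragraph{Topological methods}
Bounding covering numbers by cup products is due to \citet{schwarz}, and
\citet{smale} applied the method to configuration spaces. Characteristic classes of
the permutation bundle have been used to obstruct interpolation by a fixed family of
functions \citep{cohenhandel,bclz}, and the role of odd primes for this bundle goes
back at least to \citet{cckn}. Our only input from this literature is the
non-vanishing of one class for a single cluster \citep{cohenlusk,blz}. The dimension
count in Theorem~\ref{thm:plane} is the classical one for the Maslov cycle
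\citep{arnold}. The proof of Theorem~\ref{thm:ground} adapts the spin reflection
positivity of \citet{lieb} to the continuum.

\section{Preliminaries}

Let $\KK$ be $\RR$ or $\CC$, and let $N\ge2$. The group $S_N$ acts on $(\RR^d)^N$ by
$(\sigma x)_j=x_{\sigma^{-1}(j)}$, and $P_\sigma$ denotes the matrix that acts on $\KK^N$
by the same rule. A function $\Psi\colon(\RR^d)^N\to\KK$ is \emph{antisymmetric} if
$\Psi(\sigma x)=\operatorname{sgn}(\sigma)\Psi(x)$. For $Q\subset\RR^d$, we write
$\Conf_N(Q)$ for the set of $N$-tuples of distinct points of $Q$. An antisymmetric
function vanishes outside $\Conf_N(\RR^d)$.

\begin{defn}
An \emph{orbital} is a continuous function $\varphi\colon(\RR^d)^N\to\KK$ that is
symmetric in its last $N-1$ arguments. A \emph{generalized Slater determinant}, or
\emph{determinant} for short, is a function $\det\Phi(x)$ with
$\Phi(x)_{ji}=\varphi_i(x_j;x_{\ne j})$ for some orbitals $\varphi_1,\dots,\varphi_N$.
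\end{defn}

An orbital is invariant under the stabilizer of the index $1$. The correspondence
between such functions and equivariant maps
\citep[Proposition~1]{sannai} gives the following description, which we use
throughout.

\begin{prop}\label{prop:equiv}
The matrices of orbitals are exactly the continuous maps
$\Phi\colon(\RR^d)^N\to\KK^{N\times N}$ that are \emph{equivariant}, that is,
$\Phi(\sigma x)=P_\sigma\Phi(x)$ for all $\sigma\in S_N$.
\end{prop}

\begin{proof}
Permuting the particles permutes the rows of a matrix of orbitals. Conversely, the
first row of an equivariant map is symmetric in $x_2,\dots,x_N$, and its $j$-th row at
$x$ equals its first row at $(1\ j)x$.
\end{proof}

\begin{defn}
Let $D_\KK(N,d)$ be the least $K$ such that every continuous antisymmetric function
$(\RR^d)^N\to\KK$ is a sum of $K$ determinants over $\KK$. Let $A_\KK(N,d)$ be the least
$K$ such that every such function is a uniform limit on $([0,1]^d)^N$ of sums of $K$
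determinants over $\KK$.
\end{defn}

We have $A_\KK(N,d)\le D_\KK(N,d)\le dN+1$, where the second inequality is Theorem~2 of
\citet{ye}. A continuous symmetric coefficient, such as a Jastrow factor, can be
absorbed into one column, so allowing such coefficients changes nothing.

Models with $n$ particles of each of two spins impose less symmetry.

\begin{defn}
A \emph{spin determinant} is a function $\det\Phi(x,x')$ of $x,x'\in(\RR^d)^n$, where
$\Phi$ is a continuous map into $\CC^{M\times M}$, $M\ge2n$, and
\[
 \Phi(\sigma x,\tau x')=(P_\sigma\oplus P_\tau\oplus I_{M-2n})\,\Phi(x,x')
 \qquad(\sigma,\tau\in S_n).
\]
\end{defn}

\begin{example}
(i) A product of a spin-up and a spin-down determinant is the case of $M=2n$ and
block-diagonal $\Phi$. (ii) Dense $2n\times2n$ determinants are the general case of
$M=2n$. (iii) Hidden-fermion determinants \citep{moreno} append rows that are invariant
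functions of the configuration, and correspond to $M>2n$. We put no bound on $M$.
\end{example}

\section{Determinant--covering relation and common zeros}

\subsection{Warm up: complex orbitals in the plane}\label{sec:warm}

Identify $\RR^2$ with $\CC$. The Vandermonde matrix $(x_j^{\,i-1})_{j,i}$ is equivariant,
and it is invertible on $\Conf_N(\RR^2)$. Gram--Schmidt orthonormalization of the
columns commutes with left multiplication by $P_\sigma$. It therefore yields a smooth
equivariant map
\begin{equation}\label{eq:U}
 U\colon\Conf_N(\RR^2)\to\mathrm U(N).
\end{equation}
For antisymmetric $\Psi$, the quotient $\Psi/\det U$ is symmetric and has modulus
$|\Psi|$. Spreading it over the columns of $U$ writes $\Psi$ as one determinant. The
next theorem makes this precise and shows that every representation arises from bases
of this kind.

\subsection{Determinant--covering relation}

An \emph{equivariant basis} on an $S_N$-invariant set $O$ is a continuous equivariant map
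$O\to\mathrm{GL}_N(\KK)$.

\begin{theorem}\label{thm:cover}
A continuous antisymmetric function $\Psi\colon(\RR^d)^N\to\KK$ is a sum of $K$
determinants over $\KK$ if and only if $\{\Psi\ne0\}$ is covered by $K$ invariant open
sets, each of which has an equivariant basis over $\KK$.
\end{theorem}

\begin{proof}
If $\Psi=\sum_{\ell=1}^K\det\Phi_\ell$, take the sets $\{\det\Phi_\ell\ne0\}$ and apply
Proposition~\ref{prop:equiv}.

Conversely, let $O_1,\dots,O_K$ be such a cover, with bases $T_\ell$. We may assume that
$O_\ell\subset\{\Psi\ne0\}$ and, by Gram--Schmidt, that $T_\ell$ is unitary (orthogonal if
$\KK=\RR$). Let $\delta_\ell(x)$ be the Euclidean distance from $x$ to the complement of
$O_\ell$. It is a symmetric function. Put
\[
 \psi_\ell=\frac{\delta_\ell}{\delta_1+\dots+\delta_K}\,\Psi
 \ \text{ on }\{\Psi\ne0\},\qquad \psi_\ell=0\ \text{ elsewhere}.
\]
Since $|\psi_\ell|\le|\Psi|$, the function $\psi_\ell$ is continuous. It is
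antisymmetric, it is nonzero exactly on $O_\ell$, and $\sum_\ell\psi_\ell=\Psi$. On
$O_\ell$ the function $f_\ell=\psi_\ell/\det T_\ell$ is symmetric, with
$|f_\ell|=|\psi_\ell|$. Define
\[
 \Phi_\ell=|f_\ell|^{1/N}\,T_\ell\,\diag\bigl(f_\ell/|f_\ell|,1,\dots,1\bigr)
 \ \text{ on }O_\ell,\qquad\Phi_\ell=0\ \text{ elsewhere}.
\]
This map is equivariant and has determinant $\psi_\ell$. Its operator norm is
$|\psi_\ell|^{1/N}$, so it is continuous on the boundary of $O_\ell$ as well. By
Proposition~\ref{prop:equiv}, it is a matrix of orbitals.
\end{proof}

The $N$-th root and the splitting of $\Psi$ are used by \citet{hutter} and \citet{ye}
for bases obtained by sorting. Together with \eqref{eq:U}, Theorem~\ref{thm:cover} gives
$D_\CC(N,2)=1$ for all $N$.

\subsection{Common zeros on paired configurations}

For $d\ge3$, put $h=\lfloor(d-1)/2\rfloor$ and
\begin{equation}\label{eq:m}
 m(n,d)=\max_{p,\,j}\ p^{\,j}\min\Bigl\{p-1,\
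 \Bigl\lfloor\frac np\Bigr\rfloor\Bigl\lfloor\frac h{p^{\,j}}\Bigr\rfloor\Bigr\},
\end{equation}
where $p$ ranges over the odd primes and $j$ over the integers $j\ge0$. For $d=3$ this
is $\max_p\min\{p-1,\lfloor n/p\rfloor\}$, which is asymptotic to $\sqrt n$. All our lower
bounds follow from the next theorem. The facts (T1)--(T4) used in its proof are stated
in Appendix~\ref{app:top}.

\begin{theorem}\label{thm:zero}
Let $d\ge3$ and $n\ge3$, and let $Q\subset\RR^d$ be open and nonempty. There are a
subgroup $\Gamma\subset S_n$ and a compact $\Gamma$-invariant set $Z\subset\Conf_n(Q)$
with the following property. Let $M\ge2n$ and $K\le m(n,d)$, and let
$\Phi_1,\dots,\Phi_K\colon Z\to\CC^{M\times M}$ be continuous maps such that
\begin{equation}\label{eq:paired}
 \Phi_\ell(\sigma x)=(P_\sigma\oplus P_\sigma\oplus I_{M-2n})\,\Phi_\ell(x)
 \qquad(\sigma\in\Gamma).
\end{equation}
Then $\det\Phi_1,\dots,\det\Phi_K$ have a common zero in $Z$.
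\end{theorem}

\begin{proof}
Fix $p$ and $j$ that attain the maximum in \eqref{eq:m}, and put $k=\lfloor n/p\rfloor$.
The maximum is positive, so $k\ge1$. All cohomology has coefficients in $\FF_p$.

\emph{One cluster.}
Let $\ZZ/p$ act on $\Conf_p(\RR^d)$ by cyclic shifts, and let $B$ be the quotient
manifold. Let $\lambda$ be the complex line bundle over $B$ associated with a faithful
character of $\ZZ/p$, and put $u=c_1(\lambda)$ and $y=u^{p-1}$. The permutation
representation $\CC^p$ is the sum of all characters of $\ZZ/p$. Its associated bundle is
thus $\xi=\bigoplus_{a=0}^{p-1}\lambda^{\otimes a}$, and (T1) gives
\begin{equation}\label{eq:chern}
 c(\xi)=\prod_{a\in\FF_p}(1+au)=1-u^{p-1}=1-y .
\end{equation}
The class $y^h$ has degree $2h(p-1)\le(d-1)(p-1)$, so it is nonzero by (T4). By (T3), it
remains nonzero on some finite subcomplex $B_0$ of a triangulation of $B$. Hence
$y^a\ne0$ on $B_0$ for $0\le a\le h$. Let $F_0\subset\Conf_p(\RR^d)$ be the preimage of
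$B_0$. It is compact.

\emph{Several clusters.}
Choose $k$ disjoint balls in $Q$, and $n-kp$ distinct points $w_1,\dots,w_{n-kp}$ of $Q$
outside these balls. For each $i\le k$, choose a similarity $\alpha_i$ of $\RR^d$ that maps
all points of all configurations in $F_0$ into the $i$-th ball. Put
\[
 Z=\bigl\{(\alpha_1z_1,\dots,\alpha_kz_k,w_1,\dots,w_{n-kp}) : z_1,\dots,z_k\in F_0\bigr\}.
\]
Let $\Gamma=(\ZZ/p)^k$ shift the indices within each cluster. It acts freely on $Z$, and
$Z/\Gamma\cong B_0^k$. Let $\eta=(Z\times\CC^M)/\Gamma$ be the bundle over $B_0^k$
associated with the representation $\sigma\mapsto P_\sigma\oplus P_\sigma\oplus I$. Denote
by $\xi_i$ and $y_i$ the pullbacks of $\xi$ and $y$ from the $i$-th factor. Then $\eta$ is
the sum of two copies of each $\xi_i$ and a trivial bundle. By \eqref{eq:chern},
\[
 c(\eta)=\prod_{i=1}^k(1-y_i)^2,\qquad\text{so}\qquad
 c_{p-1}(\eta)=-2(y_1+\dots+y_k).
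\]

\emph{A nonzero power.}
Put $r=\min\{p-1,k\lfloor h/p^j\rfloor\}$, so that $m(n,d)=p^jr$. In characteristic $p$,
\[
 (y_1+\dots+y_k)^{p^jr}=\bigl(y_1^{p^j}+\dots+y_k^{p^j}\bigr)^r
 =\sum_{a_1+\dots+a_k=r}\frac{r!}{a_1!\cdots a_k!}\prod_{i=1}^ky_i^{p^ja_i}.
\]
Different tuples $(a_i)$ give terms in different summands of the K\"unneth decomposition
(T3). Every coefficient is nonzero because $r<p$. By the choice of $r$, some tuple has
$p^ja_i\le h$ for all $i$, and its term is a tensor product of nonzero classes. Since
$p$ is odd, we conclude that
\begin{equation}\label{eq:nonzero}
 c_{p-1}(\eta)^{m(n,d)}\ne0 .
\end{equation}

\emph{The common zero.}
Suppose that there is none. The sets $\{\det\Phi_\ell\ne0\}$ are $\Gamma$-invariant, and
their images form an open cover of $Z/\Gamma$. By \eqref{eq:paired}, each column of
$\Phi_\ell$ defines a section $[x]\mapsto[x,\Phi_\ell(x)e_i]$ of $\eta$. These $M$ sections
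trivialize $\eta$ over the $\ell$-th set, so $c_{p-1}(\eta)$ restricts to zero there. By
(T2), $c_{p-1}(\eta)^K=0$. As $K\le m(n,d)$, this contradicts \eqref{eq:nonzero}.
\end{proof}

\begin{remark}
Matrices of different sizes can be padded with identity blocks, so a common $M$ is no
restriction. Moreover, the determinants vanish \emph{simultaneously}. The lower bounds
below therefore remain true if their sum is replaced by any expression
$G(x,\det\Phi_1,\dots,\det\Phi_K)$ with $G(x,0,\dots,0)=0$. This covers nonlinear odd
readouts of the determinants.
\end{remark}

\section{Some specific wavefunctions}\label{sec:cases}

Throughout this section, $d\ge3$ and $n\ge3$.

\subsection{A Pfaffian}

Let $N\in\{2n,2n+1\}$ and $v=(\tfrac12,0,\dots,0)\in\RR^d$. For $\beta>0$, consider the odd
pair function
\[
 g_\beta(r)=e^{-\beta|r-v|^2}-e^{-\beta|r+v|^2}.
\]
For $X\in(\RR^d)^N$, let $\Psi_\beta(X)$ be the Pfaffian of the skew-symmetric matrix
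$(g_\beta(X_b-X_a))_{a,b}$. If $N$ is odd, we first border this matrix, keeping it
skew-symmetric, by a last column whose first $N$ entries are $1$. The function
$\Psi_\beta$ is real, analytic and antisymmetric.

\begin{prop}\label{prop:pf}
There is $\beta>0$ such that every sum of at most $m(n,d)$ complex determinants vanishes
at some point $X\in([0,1]^d)^N$ with $|\Psi_\beta(X)|\ge\frac12$.
\end{prop}

\begin{proof}
Take $Z$ from Theorem~\ref{thm:zero} with $Q=(0,\frac14)^d$. For $x\in Z$, put
\[
 \iota(x)=(x_1,\dots,x_n,\,x_1+v,\dots,x_n+v),
\]
followed by the point $(1,\dots,1)$ if $N$ is odd. In $\iota(x)$, two points differ by
$\pm v$ only if they are the partners $x_a$ and $x_a+v$. By compactness, all other
differences stay at a positive distance from $\pm v$. As $\beta\to\infty$, the matrix
therefore converges uniformly on $\iota(Z)$ to a constant matrix with entries $0$ and
$\pm1$. Its nonzero entries join partners and, for odd $N$, join the border index to every
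particle. This graph has exactly one perfect matching, so the limiting Pfaffian is
$\pm1$. Fix $\beta$ so large that $|\Psi_\beta|\ge\frac12$ on $\iota(Z)$.

If $\Phi_\ell$ is a matrix of orbitals, then $\Phi_\ell\circ\iota$ satisfies
\eqref{eq:paired} with $M=N$, by Proposition~\ref{prop:equiv}.
Theorem~\ref{thm:zero} gives the required point.
\end{proof}

\subsection{Singlet pairing states}

With two spins, a particle and its partner may occupy the same position.

\begin{prop}\label{prop:spin}
Let $Q\subset\RR^d$ be open and nonempty, and let $\Psi(x,x')$ be continuous, with
$\Psi(x,x)\ne0$ for all $x\in\Conf_n(Q)$. There is $\delta>0$ such that every sum
$\widehat\Psi$ of at most $m(n,d)$ spin determinants satisfies
$\sup_{Q^n\times Q^n}|\widehat\Psi-\Psi|\ge\delta$.
\end{prop}

\begin{proof}
Take $Z$ from Theorem~\ref{thm:zero}, and put $\delta=\min_{x\in Z}|\Psi(x,x)|$. The maps
$x\mapsto\Phi_\ell(x,x)$ satisfy \eqref{eq:paired}, so $\widehat\Psi(x,x)=0$ for some
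$x\in Z$.
\end{proof}

\begin{example}
The Bardeen--Cooper--Schrieffer pairing state
$\Psi(x,x')=\det\bigl(e^{-|x_i-x'_j|^2}\bigr)_{i,j}$ satisfies the hypothesis, because the
Gaussian kernel is strictly positive definite. So does its product with any continuous
envelope that has no zeros.
\end{example}

\subsection{The ground state of an attractive Fermi gas}

Let $\mathcal H$ be the space of antisymmetric functions in $L^2((\RR^d)^n)$, and let
$H_0=\sum_{i=1}^n(-\Delta_{x_i}+|x_i|^2)$. For $\gamma>0$, consider the operator
\[
 H=L-V,\qquad L=H_0\otimes I+I\otimes H_0,\qquad
 V(x,x')=\gamma\sum_{i,j=1}^ne^{-|x_i-x'_j|^2}
\]
on $\mathcal H\otimes\mathcal H$. It describes $n$ fermions of each spin in a harmonic trap,
with attraction between opposite spins. Since $V$ is bounded and smooth, $H$ has compact
resolvent and smooth eigenfunctions.

\begin{theorem}\label{thm:ground}
For every $\gamma>0$, the ground state $\Psi$ of $H$ is unique up to a scalar, and
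$\Psi(x,x)\ne0$ for all $x\in\Conf_n(\RR^d)$. Consequently, for every nonempty open $Q$, it
is not a uniform limit on $Q^n\times Q^n$ of sums of $m(n,d)$ spin determinants.
\end{theorem}

\begin{proof}
Following \citet{lieb}, we regard an element $\Theta\in\mathcal H\otimes\mathcal H$ as the
Hilbert--Schmidt operator on $\mathcal H$ with kernel $\Theta(x,x')$. We write
$\Theta\succeq0$ if it is positive semidefinite. Then
$e^{-tL}\Theta=e^{-tH_0}\Theta e^{-tH_0}$. A Gaussian integral gives
\[
 V(x,x')=\int_{\RR^d}\rho_s(x)\rho_s(x')\,ds,\qquad
 \rho_s(x)=\gamma^{1/2}(4/\pi)^{d/4}\sum_{i=1}^ne^{-2|x_i-s|^2}.
\]
Hence $\langle f,(V\Theta)f\rangle=\int\langle\rho_sf,\Theta\rho_sf\rangle\,ds$. Both
$e^{-tL}$ and $V$ thus preserve the cone $\{\Theta\succeq0\}$. By the Dyson series, so does
$e^{-tH}$. Let $E$ be the ground state energy.

\emph{A nonzero ground state $\Psi\succeq0$ is injective.}
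Write $f_t=e^{-tH_0}f$. Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
 e^{-tE}\langle f,\Psi f\rangle=\langle f_t,\Psi f_t\rangle
 +\int_0^te^{-(t-\tau)E}\int_{\RR^d}\langle\rho_sf_\tau,\Psi\rho_sf_\tau\rangle\,ds\,d\tau .
\end{equation}
Both terms on the right are nonnegative, and the integrand is nonnegative and continuous
in $(s,\tau)$. So $f\in\ker\Psi$ implies $f_t\in\ker\Psi$ and $\rho_sf\in\ker\Psi$.

Up to a constant factor in the norm, restriction identifies $\mathcal H$ with $L^2(D)$,
where $D$ is the set of configurations with strictly increasing first coordinates.
Convolution with a Gaussian is injective on finite measures, so the functions $\rho_s$
with $s\in\mathbb Q^d$ separate the points of $D$. They therefore generate the maximal
abelian von Neumann algebra $L^\infty(D)$. The projection onto $\ker\Psi$ commutes with
them, so it is multiplication by the indicator of a set $S\subset D$. Suppose that
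$\ker\Psi$ contains some $f\ne0$. Then it contains $f_1$, which is nonzero, and real
analytic by Mehler's formula. Thus $f_1\ne0$ almost everywhere, $S$ has full measure, and
$\Psi=0$. This is a contradiction.

\emph{The ground state is unique and positive.}
The operator $H$ commutes with $\Theta\mapsto\Theta^*$, so its ground space is spanned by
Hermitian operators. Let $\Psi=\Psi_+-\Psi_-$ be a nonzero Hermitian ground state, split
into its positive and negative parts. Then $|\Psi|=\Psi_++\Psi_-$ has the same norm as
$\Psi$, and
\[
 \langle|\Psi|,e^{-H}|\Psi|\rangle-\langle\Psi,e^{-H}\Psi\rangle
 =4\langle\Psi_+,e^{-H}\Psi_-\rangle\ge0 .
\]
Hence $|\Psi|$, $\Psi_+$ and $\Psi_-$ lie in the ground space. Each of $\Psi_\pm$ is zero or
injective, and $\Psi_+\Psi_-=0$, so one of them is zero. Every nonzero Hermitian ground
state is therefore, up to sign, positive semidefinite and injective. Two such operators
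are never orthogonal, so the ground space has dimension one. We take $\Psi\succeq0$.

\emph{The diagonal is positive.}
By \eqref{eq:duhamel}, $e^{-E}\Psi-e^{-H_0}\Psi e^{-H_0}\succeq0$. This operator has a
continuous kernel, which must be nonnegative on the diagonal. Let $\mu$ be the heat kernel
of $-\Delta+|x|^2$ on $\RR^d$ at time $1$, and put
$k_x(z)=\frac1{n!}\det(\mu(x_i,z_j))_{i,j}$. We obtain
\[
 e^{-E}\Psi(x,x)\ge\langle k_x,\Psi k_x\rangle .
\]
By Mehler's formula, $\mu(x_i,z)$ is a positive multiple of a fixed Gaussian in $z$ times
$e^{c\,x_i\cdot z}$, with $c>0$. For distinct $x_i$ these functions are linearly
independent, so $k_x\ne0$. Since $\Psi\succeq0$ is injective, $\Psi(x,x)>0$. The last
assertion follows from Proposition~\ref{prop:spin}.
\end{proof}

\section{Application to the number of determinants}

\subsection{A polynomial lower bound in three and more dimensions}

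\begin{theorem}\label{thm:lower}
Let $d\ge3$, $N\ge6$, $n=\lfloor N/2\rfloor$ and $h=\lfloor(d-1)/2\rfloor$. There is a
continuous antisymmetric function $\Psi\colon(\RR^d)^N\to[-1,1]$ such that every sum
$\widehat\Psi$ of at most $m(n,d)$ complex determinants satisfies
\[
 \sup_{([0,1]^d)^N}|\widehat\Psi-\Psi|\ge1 .
\]
Hence $D_\KK(N,d)\ge A_\KK(N,d)\ge m(n,d)+1$ for $\KK=\RR$ and $\KK=\CC$. In particular:
\begin{enumerate}
\item[(i)] $A_\KK(N,d)\ge p$ for every odd prime $p$ with $2p(p-1)\le N$;
\item[(ii)] $A_\KK(N,d)\ge(1-o(1))\sqrt{hN/2}$ as $N\to\infty$ with $d$ fixed;
\item[(iii)] $A_\KK(N,d)\ge\frac12\sqrt{hn}$ for all $d\ge3$ and $N\ge6$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\beta$ from Proposition~\ref{prop:pf}, and put
$\Psi=\max\{-1,\min\{1,2\Psi_\beta\}\}$. This is an odd function of $\Psi_\beta$, so it is
antisymmetric. At the point given by that proposition, $\widehat\Psi=0$ and $|\Psi|=1$.
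It remains to estimate \eqref{eq:m}. Taking $j=0$ gives, for every odd prime $p$,
\begin{equation}\label{eq:j0}
 m(n,d)+1\ge\min\{p,\ h\lfloor n/p\rfloor+1\}.
\end{equation}

(i) Here $\lfloor n/p\rfloor\ge p-1$, so \eqref{eq:j0} gives the claim.

(ii) Let $p$ be the largest prime not exceeding $\sqrt{hn}$. The prime number theorem
gives $p=(1-o(1))\sqrt{hn}$, and $h\lfloor n/p\rfloor\ge\sqrt{hn}-h$. Now apply
\eqref{eq:j0}.

(iii) First take $p=3$ and the $j$ with $3^j\le h<3^{j+1}$. This gives
$m(n,d)\ge3^j\lfloor h/3^j\rfloor\ge\max\{1,h/2\}$, which proves the claim if $h\ge n$ or
$hn<9$. Otherwise, Bertrand's postulate gives an odd prime $p$ with
$\frac12\sqrt{hn}<p\le\sqrt{hn}\le n$. Then
$h\lfloor n/p\rfloor\ge hn/(2p)\ge\frac12\sqrt{hn}$, and \eqref{eq:j0} applies.
\end{proof}

For example, in $\RR^3$ one determinant is not universal for $N\ge6$, and sixteen are not
universal for $N\ge544$. Up to the bound, each additional determinant enlarges the model.

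\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lower}, let $\mathcal S_K$ be the uniform closure
on $([0,1]^d)^N$ of the sums of $K$ determinants over $\KK$. Then
$\mathcal S_K\subsetneq\mathcal S_{K+1}$ for $1\le K\le m(n,d)$.
\end{corollary}

\begin{proof}
Suppose that $\mathcal S_{K+1}=\mathcal S_K$. Then
$\mathcal S_K+\mathcal S_1\subset\mathcal S_K$, so $\mathcal S_K$ contains all finite sums of
determinants. Since $D_\KK(N,d)$ is finite, it contains the function $\Psi$ of
Theorem~\ref{thm:lower}, a contradiction.
\end{proof}

\subsection{A square-root upper bound in the plane}

Most implementations use real orbitals, for which the basis \eqref{eq:U} is not available.
We combine its real and imaginary parts according to the singular values of the real part.

\begin{theorem}\label{thm:plane}
For all $N\ge2$, we have $D_\RR(N,2)\le\lceil2\sqrt N\rceil$.
\end{theorem}

\begin{proof}
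Put $K=\lceil2\sqrt N\rceil$. By Theorem~\ref{thm:cover}, it suffices to cover
$\Conf_N(\RR^2)$ by at most $K$ invariant open sets that have real equivariant bases. Let
$U$ be the map \eqref{eq:U}, and let $R\in\mathrm U(N)$ be a constant matrix, to be chosen
below. Write
\[
 W(x)=U(x)R=A(x)+iB(x)
\]
with $A$ and $B$ real. Both are equivariant, so $S=A^\top A$ and $C=A^\top B$ are invariant.

\emph{The bases.}
Since $W$ is unitary, $B^\top B=I-S$ and $C=C^\top$. The matrix $W^\top W=(2S-I)+2iC$ is
unitary and symmetric, so its inverse is its complex conjugate. Taking the imaginary part
of the product of these two matrices gives $SC=CS$.

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $S$. They lie in $[0,1]$, and we
put $\lambda_0=0$ and $\lambda_{N+1}=1$. For $0\le r\le N$, the set
\[
 O_r=\{x\in\Conf_N(\RR^2):\lambda_r(x)<\lambda_{r+1}(x)\}
\]
is open and invariant. On $O_r$, the spectral projection $\Pi_r$ of $S$ for its $r$ smallest
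eigenvalues is continuous and invariant, and it commutes with $S$ and $C$. Hence
\[
 T_r=A(I-\Pi_r)+B\,\Pi_r
\]
is real, continuous and equivariant, and
\[
 T_r^\top T_r=S(I-\Pi_r)+(I-S)\Pi_r .
\]
The eigenvalues of this matrix are $\lambda_i$ for $i>r$ and $1-\lambda_i$ for $i\le r$.
They are positive because $0\le\lambda_r<\lambda_{r+1}\le1$. So $T_r$ is an equivariant
basis on $O_r$.

\emph{The cover.}
The sets $O_0,\dots,O_N$ always cover $\Conf_N(\RR^2)$, so we may assume $K\le N$. If $x$
lies in none of $O_0,\dots,O_{K-1}$, then $\lambda_K(x)=\lambda_0=0$, that is,
$\dim\ker A(x)\ge K$. We choose $R$ so that this never happens.

Let $\mathcal M$ be the set of pairs $(F,W')$, where $F\subset\RR^N$ is a subspace of
dimension $K$ and $W'\in\mathrm U(N)$ has real part vanishing on $F$. Such a pair is
specified by three successive choices: the subspace $F$; the isometric embedding
$-iW'|_F\colon F\to\RR^N$; and a unitary map between the orthogonal complements of the
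complex spans of $F$ and $W'F$. Thus $\mathcal M$ is an iterated smooth fibre bundle, and
\[
 \dim\mathcal M=K(N-K)+\Bigl(NK-\frac{K(K+1)}2\Bigr)+(N-K)^2=N^2-\frac{K(K+1)}2 .
\]
If $\dim\ker A(x)\ge K$ for some $x$, then $R$ is in the image of the smooth map
\[
 \Conf_N(\RR^2)\times\mathcal M\to\mathrm U(N),\qquad(x,F,W')\mapsto U(x)^{-1}W' .
\]
Since $K(K+1)/2>2N$, the domain has dimension less than $N^2=\dim\mathrm U(N)$. The image
therefore has Haar measure zero, and any $R$ outside it has the required property.
\end{proof}

\begin{remark}
The bases $T_r$ do not depend on the target function. They are obtained from one
Haar-random unitary matrix, one orthonormalization and one eigendecomposition.
\end{remark}

\section{Conclusion}

We showed that a universal sum of continuous generalized Slater determinants needs
polynomially many terms in three dimensions. With complex orbitals, the required number
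jumps from $1$ in the plane to at least $(1-o(1))\sqrt{N/2}$ in space. The hard targets
include a single Pfaffian and the ground state of an attractive Fermi gas. With real
orbitals in the plane, $\lceil2\sqrt N\rceil$ determinants are sufficient.

We have not determined the exact order of growth: we prove no matching upper bound in
three dimensions, and no matching lower bound in the plane. Our lower bounds concern the
uniform norm, and they do not imply an error in the variational energy.

\appendix

\section{Chern classes, cup products, and configuration spaces}\label{app:top}

We list the facts used in the proof of Theorem~\ref{thm:zero}. Cohomology is singular, with
coefficients in $\FF_p$ for an odd prime $p$. Classes of even degree commute. For (T1) see
\citet{milnor}, and for (T2) and (T3) see \citet[Chapter~3]{hatcher}.

\begin{enumerate}
\item[(T1)] A complex vector bundle $\eta$ over a paracompact space $Y$ has Chern classes
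$c_i(\eta)\in H^{2i}(Y)$. They commute with pullback, and they vanish for $i>0$ if $\eta$ is
trivial. The total class $c=1+c_1+c_2+\cdots$ satisfies $c(\eta\oplus\eta')=c(\eta)c(\eta')$.
For a line bundle $\lambda$, we have $c(\lambda^{\otimes a})=1+a\,c_1(\lambda)$.

\item[(T2)] If open sets $O_1,\dots,O_K$ cover $Y$, and $c\in H^*(Y)$ restricts to zero on
each of them, then $c^K=0$. Indeed, $c$ lifts to $H^*(Y,O_\ell)$ for every $\ell$, and the
product of these lifts lies in $H^*(Y,O_1\cup\dots\cup O_K)=0$.

\item[(T3)] Over a field, a nonzero cohomology class evaluates to a nonzero value on some
cycle. On a triangulated space it is therefore nonzero on a finite subcomplex. For a finite
complex $Y$, the cross product gives the K\"unneth decomposition
\[
 H^*(Y^k)\cong\bigoplus_{i_1,\dots,i_k}H^{i_1}(Y)\otimes\dots\otimes H^{i_k}(Y).
\]

\item[(T4)] For $d\ge2$, the classifying map of the cyclic covering
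$\Conf_p(\RR^d)\to B=\Conf_p(\RR^d)/(\ZZ/p)$ induces an injection from the group cohomology
$H^i(\ZZ/p;\FF_p)$ to $H^i(B)$ for all $i\le(d-1)(p-1)$. This is the computation of the
Fadell--Husseini index in \citet[Theorem~6.1]{blz}; see also \citet{cohenlusk}. The first
Chern class of a faithful character generates a polynomial subring of $H^*(\ZZ/p;\FF_p)$.
Its image $u\in H^2(B)$ therefore satisfies $u^a\ne0$ whenever $2a\le(d-1)(p-1)$.
\end{enumerate}

\end{document}
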